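# Principal projections in high dimension: the exact order of the risk in every direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\widehat{\mathbf P}_k$ be the projector on the first $k$ empirical principal components of an $n$-sample in a Hilbert space, and let $\mathbf P_k$ be its population version. We bound $\mathbb E\|(\widehat{\mathbf P}_k-\mathbf P_k)u\|^2$ for every vector $u$ and an arbitrary spectrum, under a fourth moment condition which allows dependent scores. For regular spectra and independent scores we prove a lower bound which matches it in every direction, up to constants and an exponentially small remainder. For polynomial and exponential decay this gives the exact order of each risk in the main theorem of Mas and Ruymgaart (2015), for all $k$ up to a constant fraction of $n$.

**Index Terms** — Functional principal component analysis, Dimension reduction, Covariance operator, Resolvent, Heavy tails.

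**AMS Classification:** primary 62H25; secondary 60B20, 47A55.

## 1 Introduction

Many procedures for functional data begin by projecting on a few eigenvectors of the empirical covariance operator. The error made at this step depends on the number of components, and also on the vector which is projected. We determine both dependencies.

Let $X,X_1,X_2,\dots$ be i.i.d. centered elements of a real separable Hilbert space $\mathbf H$, with $\mathbb E\|X\|^2<\infty$, and let
$$\Sigma=\mathbb E(X\otimes X),\qquad \Sigma_n=\frac1n\sum_{l=1}^nX_l\otimes X_l .$$
The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\dots>0$. We may assume that its eigenvectors $\varphi_j$ span $\mathbf H$. Put $\pi_j=\varphi_j\otimes\varphi_j$ and $\mathbf P_k=\sum_{j\le k}\pi_j$. Hats denote the same objects for $\Sigma_n$, ties being broken by a measurable function of $\Sigma_n$.

Theorem 5 of Mas and Ruymgaart (2015) concerns independent sub-Gaussian scores and eigenvalues proportional to $j^{-1-\alpha}$ or $e^{-\alpha j}$. It bounds $\mathbb E\|(\widehat{\mathbf P}_k-\mathbf P_k)u\|^2$ by $Ck^2\log^2n/n$, with a further factor $\log^2k$ for slow decay. There $u$ is a sample point, a new observation, or a fixed vector with decaying coefficients. For polynomial decay it also bounds the squared operator norm by $Ck^2\log^2k\log^2n/n$ in expectation.

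Our purpose is to find the true order of these quantities. For instance, for polynomial decay, independent scores with bounded fourth moments and $k\le cn$, we prove that
$$\mathbb E\|(\widehat{\mathbf P}_k-\mathbf P_k)u\|^2\asymp\sum_j\min\Big\{1,\frac kn\,\frac{\lambda_j\mu}{|\lambda_j^2-\mu^2|}\Big\}\langle u,\varphi_j\rangle^2,\qquad \mu=\frac{\lambda_k+\lambda_{k+1}}2,$$
for all $u$, up to a remainder $Ce^{-cn}\|u\|^2$ in the upper bound. At a sample point or a new observation the risk is of order $n^{-1}k^{1-\alpha}\log(1+\min(k,n/k))$. The gain over the earlier bound is thus at least a factor $k^{1+\alpha}$.

Later work has mostly dealt with the Hilbert–Schmidt distance and the reconstruction error. Reiß and Wahl (2020) treat sub-Gaussian data. The closest result to ours is that of Jirak and Wahl (2020). With $q>4$ moments and no independence, they obtain the squared Hilbert–Schmidt rates $k^2\log k/n$ and $1/n$ in probability, up to a deviation factor, for $k$ somewhat below $\sqrt n$. Single eigenprojectors are studied by Wahl (2019) and Jirak and Wahl (2023), and limit laws by Jirak and Wahl (2022). Wahl (2021) gives Gaussian minimax lower bounds, and Yan and Yao (2026) treat discretely observed curves. Fixed directions appear in Koltchinskii and Lounici (2016), for Gaussian data and in terms of the absolute gap. To our knowledge the order of the directional risk was not known, even for Gaussian data.

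There are two difficulties. When $k\gg\sqrt n$, the empirical eigenvalues move by many spacings, so that no contour supports a perturbation series. With four moments only, the exceptional events have probability comparable to the risk, so that no logarithm can be spent on them. We replace the contour by dyadic windows, and we compare resolvents by inserting the observations one at a time.

This interpolation is adapted from Cheng and Montanari (2024). Cheng (2026) extends their method to complex parameters, under sub-Gaussian concentration and with logarithmic losses. Our version is stopped through Hilbert–Schmidt norms and uses only variances. Following eigenvalues through rank one updates recalls Srivastava and Vershynin (2013). Reading eigenvectors from resolvents near the spectrum is standard for local laws (Knowles and Yin (2017)).

Section 2 fixes the notation, Section 3 states the results, and Section 4 contains the proofs.

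## 2 Notations and elements of resolvent calculus

The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Scalars stand for multiples of the identity, and $\preceq$ is the order of self-adjoint operators. On the complexification of $\mathbf H$, $B^\top$ is the transpose, $B^*$ the adjoint, and $\operatorname{Re}B=(B+B^*)/2$. We write $\Pi_J=\sum_{j\in J}\pi_j$, and $\widehat\Pi_\Lambda$ for the spectral projector of $\Sigma_n$ on $\Lambda\subset\mathbb R$.

For $\omega\in\mathbb C$ outside the spectrum of $\Sigma$, put
$$\beta=\beta(\omega)=1-\frac1n\sum_j\frac{\lambda_j}{\lambda_j-\omega},\qquad z=\beta\omega,\qquad M=(\beta\Sigma-z)^{-1},\qquad G=(\Sigma_n-z)^{-1}.$$
This is the parametrization of the Marchenko–Pastur equation used by Silverstein and Choi (1995). Whenever the inverses exist,
$$1+\frac1n\operatorname{tr}(\Sigma M)=\frac1\beta,\qquad G-M=G(\beta\Sigma-\Sigma_n)M. \tag{1}$$
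We also set $|u|_\omega=\|\Sigma^{1/2}(\Sigma-\omega)^{-1}u\|$.

## 3 Main results

The positive constants $c,C$, and those implicit in $\asymp$, depend only on the parameters $\kappa,\gamma,\alpha$ of the assumptions in force.

**Assumptions on $X$**

Let $\eta_j=\lambda_j^{-1/2}\langle X,\varphi_j\rangle$ be the scores. We assume throughout that, for all finitely supported real arrays $(b_{ij})$,
$$\operatorname{Var}\Big(\sum_{i,j}b_{ij}\eta_i\eta_j\Big)\le\kappa\sum_{i,j}b_{ij}^2. \tag{2}$$

**Remark 1** Conditions on quadratic forms of this kind appear in Bai and Zhou (2008). By Schur's test, (2) holds if the fourth cumulants satisfy $\sup_{i,j}\sum_{p,q}|\mathrm{cum}(\eta_i,\eta_j,\eta_p,\eta_q)|<\infty$. This covers independent or $m$-dependent scores with $\sup_j\mathbb E\eta_j^4<\infty$, and hence the setting of Mas and Ruymgaart. Condition (2) is not comparable with the marginal moment conditions of Jirak and Wahl.

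**Assumptions on the spectrum of $\Sigma$**

We fix $k$ with $\lambda_k>\lambda_{k+1}$ and define
$$\mu=\frac{\lambda_k+\lambda_{k+1}}2,\qquad \nu_j=\frac{\lambda_j}\mu,\qquad d=\sum_j\frac{\nu_j}{1+\nu_j}\ \ge\ \frac k2 .$$
The upper bound requires only $d\le cn$. We say that the spectrum is *regular* if, for an integer $1\le r\le k$ and a constant $\gamma\ge1$,
$$\frac1{\gamma r}\le\log\frac{\lambda_j}{\lambda_{j+1}}\le\frac\gamma r\quad\text{for }|j-k|<r,\qquad \sum_j\frac{\nu_j}{(1+\nu_j)^2}\le\gamma r. \tag{3}$$
One may take $r=\lceil k/2\rceil$ for polynomial decay and $r=1$ for exponential decay. For $\lambda_j=\exp(-j^\alpha)$ with $0<\alpha<1$, one may take $r=\lceil k^{1-\alpha}/2\rceil$.

### 3.1 Eigenprojectors

Under (3), the risk is described by the weights
$$\tau_j=\min\Big\{1,\ \frac rn\,\frac{\nu_j}{|\nu_j^2-1|}\Big\}.$$
We give the lower bound first.

**Proposition 2** *Assume (2), (3) and $d\le cn$. Assume also that $\mathbf P_kX$ and $X-\mathbf P_kX$ are independent. Then for all $u\in\mathbf H$,*
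$$\mathbb E\|(\widehat{\mathbf P}_k-\mathbf P_k)u\|^2\ge c\sum_j\tau_j\langle u,\varphi_j\rangle^2 .$$

For an arbitrary spectrum we introduce
$$N(y)^2=\sum_i\frac{\nu_i}{(\nu_i-1)^2+y^2},\qquad w_j=\min\Big\{1,\ \frac{\nu_j}n\int_0^1\frac{N(y)^2\,y\,dy}{(\nu_j-1)^2+y^2}\Big\}.$$

**Theorem 3** *Assume (2) and $d\le cn$. Then for all $u\in\mathbf H$,*
$$\mathbb E\|(\widehat{\mathbf P}_k-\mathbf P_k)u\|^2\le C\sum_jw_j\langle u,\varphi_j\rangle^2+Ce^{-cn}\|u\|^2. \tag{4}$$
*Moreover,*
$$\mathbb E\|\widehat{\mathbf P}_k-\mathbf P_k\|_\infty^2\le\frac Cn\int_0^1N(y)^3\,dy, \tag{5}$$
$$\mathbb E\|(\widehat{\mathbf P}_k-\mathbf P_k)X_1\|^2\le2\lambda_k\,\mathbb E\|\widehat{\mathbf P}_k-\mathbf P_k\|_2^2+C\,\frac dn\sum_{j>k}\lambda_j. \tag{6}$$
*If (3) holds, then $w_j\le C\tau_j$ for all $j$, and the right side of (5) is at most $Cr^2/n$.*

In the setting of Proposition 2, the whole mean square error operator is therefore determined:
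$$c\sum_j\tau_j\pi_j\ \preceq\ \mathbb E(\widehat{\mathbf P}_k-\mathbf P_k)^2\ \preceq\ C\sum_j\tau_j\pi_j+Ce^{-cn}.$$
We do not claim that Theorem 3 is sharp for irregular spectra.

**Remark 4** The number of moments cannot be reduced. Fix $\Sigma$ and $k$, and take independent scores with $\mathbb P(|\eta_{k+1}|>t)\asymp t^{-p}$, where $2<p<4$. Let $a=\langle\Sigma_n\varphi_{k+1},\varphi_{k+1}\rangle$ and $b=\operatorname{tr}\Sigma_n-a$. These variables are independent, and $a\ge8\operatorname{tr}\Sigma\ge4b$ with probability at least of order $n^{1-p/2}$. Since $\widehat\lambda_1\le a+b$ and $\widehat\lambda_2\le b$, we then have $\langle\widehat\varphi_1,\varphi_{k+1}\rangle^2\ge(a-b)/(a+b)\ge3/5$. So the risk at $\varphi_{k+1}$ is not $O(1/n)$.

### 3.2 Application to polynomial and exponential decay

Let $\mathcal U=\{u:\langle u,\varphi_j\rangle^2\le\lambda_j\text{ for all }j\}$. This is the condition on fixed vectors used in the proof of Mas and Ruymgaart. Put $\ell=\log(1+\min(k,n/k))$.

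**Corollary 5** *Assume (2) and $1\le k\le cn$. Each risk below is at most $C$ times the corresponding entry. If the scores are independent, it is also at least $c$ times this entry.*

| Risk | $\lambda_j=j^{-1-\alpha}$ | $\lambda_j=e^{-\alpha j}$ |
|---|---|---|
| $\mathbb E\Vert(\widehat{\mathbf P}_k-\mathbf P_k)X_i\Vert^2$, $i\le n$ | $k^{1-\alpha}\ell/n$ | $ke^{-\alpha k}/n$ |
| $\mathbb E\Vert(\widehat{\mathbf P}_k-\mathbf P_k)X_{n+1}\Vert^2$ | $k^{1-\alpha}\ell/n$ | $ke^{-\alpha k}/n$ |
| $\sup_{u\in\mathcal U}\mathbb E\Vert(\widehat{\mathbf P}_k-\mathbf P_k)u\Vert^2$ | $k^{1-\alpha}\ell/n$ | $ke^{-\alpha k}/n$ |
| $\mathbb E\Vert\widehat{\mathbf P}_k-\mathbf P_k\Vert_\infty^2$ | $\min(1,k^2/n)$ | $1/n$ |
| $\mathbb E\Vert\widehat{\mathbf P}_k-\mathbf P_k\Vert_2^2$ | $k^2\ell/n$ | $1/n$ |

**Remark 6** For $k>cn$ the bounds of Mas and Ruymgaart are trivial, so the corollary covers their whole useful range. For $\sqrt n\ll k\ll n$ and polynomial decay, $\widehat{\mathbf P}_k$ is inconsistent in operator norm. Its error at an observation is nevertheless negligible against the truncation error $\sum_{j>k}\lambda_j\asymp k^{-\alpha}$. Finally, since $\widehat\pi_k=\widehat{\mathbf P}_k-\widehat{\mathbf P}_{k-1}$, the fourth row also bounds $\mathbb E\|\widehat\pi_k-\pi_k\|_\infty^2$ from above.

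## 4 Mathematical derivations

We rescale $X$ so that $\mu=1$ and $\nu_j=\lambda_j$. We write
$$S=\Sigma_n,\quad P=\mathbf P_k,\quad Q=1-P,\quad \widehat P=\widehat{\mathbf P}_k,\quad \Delta_j=|\lambda_j-1|,\quad T=(\Sigma+1)^{1/2},$$
and $u_j=\langle u,\varphi_j\rangle$. By orthogonality,
$$\|(\widehat P-P)u\|^2=\|\widehat PQu\|^2+\|(1-\widehat P)Pu\|^2. \tag{7}$$

The sequence $\eta=(\eta_j)$ need not belong to $\mathbf H$. However, $\eta^\top v$, $F\eta$ and $\eta^\top B\eta$ are defined as $L^2$ limits when $v$ is a vector, $F$ is Hilbert–Schmidt and $B$ is trace class. Applying (2) to real and imaginary parts gives
$$\mathbb E|\eta^\top B\eta-\operatorname{tr}B|^2\le\kappa\|B\|_2^2,\quad \mathbb E\|F\eta\|^4\le(1+\kappa)\|F\|_2^4,\quad \mathbb E|\eta^\top v|^4\le(1+\kappa)\|v\|^4. \tag{8}$$

### 4.1 Three lemmas

In this subsection we use only that $P$ projects on the eigenvalues larger than $1$ and that $d=\operatorname{tr}\Sigma T^{-2}$. The first lemma is a standard truncation argument; compare Koltchinskii and Mendelson (2015).

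**Lemma 7** *If $d\le cn$, the event $\mathcal L=\{S+1\succeq\frac34T^2\}$ has probability at least $1-e^{-cn}$. On $\mathcal L$, $\widehat\lambda_j\ge\lambda_j/2$ whenever $\lambda_j>1$.*

**Proof.** Let $Y=T^{-1}X$, $L=8(1+\kappa)$ and $\psi(t)=\min(t^2,L)$. For $\|v\|=1$, (8) gives $\mathbb E\langle Y,v\rangle^2-\mathbb E\psi(\langle Y,v\rangle)\le1/8$. Set
$$Z=\sup_{\|v\|=1}\Big(\mathbb E\psi(\langle Y,v\rangle)-\frac1n\sum_l\psi(\langle Y_l,v\rangle)\Big).$$
Symmetrization and contraction (Ledoux and Talagrand (1991)) give $\mathbb EZ\le C\sqrt{d/n}\le1/16$. By the bounded differences inequality, $\mathbb P(Z>1/8)\le e^{-cn}$. If $Z\le1/8$, then $T^{-1}(S-\Sigma)T^{-1}\succeq-1/4$, which is the event $\mathcal L$. The last claim follows from the min-max principle. ∎

The next lemma is the main tool. Its constants depend on $\kappa$ and $K$ only.

**Lemma 8** *Let $\omega$ lie outside the spectrum of $\Sigma$, with $\operatorname{Im}\omega\ge0$ and $1/K\le|\omega|\le K$. Put*
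$$N_\omega^2=1+\sum_j\frac{\lambda_j}{|\lambda_j-\omega|^2},\qquad\rho_\omega=\frac{N_\omega^2}n,\qquad\delta^2=\rho_\omega+\frac dn,$$
*and suppose that $\delta\le c$. Then $|\beta-1|\le C\delta^2$ and $\operatorname{Im}z\ge\frac12\operatorname{Im}\omega$. There is an event $\Omega_\omega$, with $\mathbb P(\Omega_\omega^c)\le C\rho_\omega$, on which $G$ exists. Let $D=G-M$ on $\Omega_\omega$ and $D=0$ elsewhere. The following hold for every nonrandom complex vector $u$.*

*(a) $\mathbb E\|Du\|^2\le C\rho_\omega|u|_\omega^2$ and $\mathbb E\|(S+1)^{1/2}Du\|^2\le C\delta^2|u|_\omega^2$.*

*(b) If $\omega>0$, then on $\Omega_\omega$ the operator $S$ has as many eigenvalues above $z$ as $\Sigma$ has above $\omega$.*

*(c) If $0<y\le\min(1,\operatorname{Im}\omega)$, or if $\omega=-1$ and $y=1$, then $\mathbb E\|D\|_\infty^2\le CN_\omega^3/(ny)$.*

*(d) Suppose that $\Pi_JX$ and $X-\Pi_JX$ are independent, that $\Pi_Ju=0$, and that $\sum_{j\in J}\lambda_j|\lambda_j-\omega|^{-2}\ge N_\omega^2/2$. Then $\mathbb P(\|Du\|\ge c\sqrt{\rho_\omega}\,|u|_\omega)\ge c$.*

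**Proof.** We drop the index $\omega$ from $N$, $\rho$ and $\Omega$. Since $|\lambda-\omega|\le K(\lambda+1)$, we have $\sum_j\lambda_j/(\lambda_j+1)^2\le K^2N^2$. Hence
$$\operatorname{tr}(Q\Sigma)+\|T^{-1}P\|_2^2\le CN^2. \tag{9}$$
Next,
$$\frac\lambda{|\lambda-\omega|}\le\frac\lambda{\lambda+1}+\frac{(K+1)\lambda}{(\lambda+1)|\lambda-\omega|}.$$
By Cauchy–Schwarz, both $\sum_j\lambda_j/|\lambda_j-\omega|$ and $\sum_j\lambda_j^2/|\lambda_j-\omega|^2$ are at most $Cn\delta^2$. The claims on $\beta$ and $z$ follow, because
$$\operatorname{Im}z=\Big(1-\frac1n\sum_j\frac{\lambda_j^2}{|\lambda_j-\omega|^2}\Big)\operatorname{Im}\omega .$$
Note also that $\operatorname{Im}\beta\le0$.

*Step 1: a stopped interpolation.* For $0\le l\le n$ let
$$S_l=\frac1n\sum_{i\le l}X_i\otimes X_i,\qquad A_l=S_l+\Big(1-\frac ln\Big)\beta\Sigma .$$
Thus $A_0=\beta\Sigma$ and $A_n=S$. We construct adapted operators $\Gamma_l=\Gamma_l^\top$, starting from $\Gamma_0=M$.

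Time $0$ is called *safe*. If $l-1$ is safe, Step 3 defines $\Gamma_l$ and an indicator $\chi_l$. We then call $l$ safe if $\chi_l=1$ and
$$\operatorname{Re}A_l+1\succeq\tfrac14T^2,\qquad\operatorname{tr}(QS_l)\le\operatorname{tr}(Q\Sigma)+N^2, \tag{10}$$
$$\|\Gamma_l-M\|_2\le N,\qquad|\operatorname{tr}\Sigma(\Gamma_l-M)|\le\delta\sqrt n. \tag{11}$$
These inequalities also hold at time $0$. If $l-1$ is not safe, neither is $l$, and we put $\Gamma_l=\Gamma_{l-1}$. The construction will give $\Gamma_l=(A_l-z)^{-1}$ at safe times. Let $\Omega=\{n\text{ is safe}\}$.

The first condition in (10) is automatic for $l\le n/2$. For all $l>n/2$ at once, it follows from Lemma 7 applied to the first $\lceil n/2\rceil$ observations. The second condition need only be checked at $l=n$, and $\operatorname{Var}\operatorname{tr}(QS)\le CN^2/n$ by (8) and (9). So (10) holds for all $l$ outside an event of probability at most $C/n\le C\rho$.

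*Step 2: bounds at a safe time $l$.* Put
$$F=\Gamma_l\Sigma^{1/2},\qquad W=\Sigma^{1/2}F,\qquad R=(A_l+1)^{-1},\qquad B=\operatorname{Re}A_l+1 .$$
We have $R=R^\top$, $\operatorname{Re}R\succeq0$ and $\|B^{1/2}RB^{1/2}\|_\infty\le1$. Since $B\succeq T^2/4$ and $B\succeq S_l$, this gives $\|TRT\|_\infty\le4$ and $\|TRS_l^{1/2}\|_\infty\le2$. By (9), $\|\Sigma^{1/2}RP\|_2\le CN$. The identity $R=1-RA_l$, with (9) and (10), gives
$$\|\Sigma^{1/2}RQ\|_2\le C\operatorname{tr}(Q\Sigma)^{1/2}+2\operatorname{tr}(QS_l)^{1/2}\le CN.$$
Thus $R\Sigma^{1/2}$ has operator norm at most $4$ and Hilbert–Schmidt norm at most $CN$.

Split $M$ according to whether $\lambda_j<|\omega|/2$. With (11), this writes $\Gamma_l$ as the sum of an operator of norm at most $C$ and an operator of Hilbert–Schmidt norm at most $CN$. The resolvent identity reads
$$\Gamma_l=R+(z+1)\Gamma_lR=R+(z+1)R\Gamma_l .$$
The first form yields $\|F\|_2\le CN$. The second yields $W=W^++(z+1)\Sigma^{1/2}RF$, where $W^+=\Sigma^{1/2}R\Sigma^{1/2}$. We have $\operatorname{Re}W^+\succeq0$, $\|W^+\|_\infty\le4$ and $\|W^+\|_2^2\le16d$. Consequently
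$$\|F\|_2+\|W\|_\infty+\|W-W^+\|_2\le CN,\quad\|W-W^+\|_1\le CN^2,\quad\|W\|_2^2\le Cn\delta^2. \tag{12}$$

*Step 3: one update.* Let $l-1$ be safe, and take $F,W,W^+$ at that time. Let $\eta$ denote the scores of $X_l$, and let $\mathbb E'$ be the expectation given $X_1,\dots,X_{l-1}$.

By (12), $U=(1-\beta W/n)^{-1}$ exists, $\|U-1\|_\infty\le CN/n$, and $\|WU-W\|_1\le C\delta^2$. The inverse of $A_{l-1}-\beta\Sigma/n-z$ is $H=\Gamma_{l-1}+(\beta/n)FUF^\top$, and $H\Sigma^{1/2}=FU$. Put
$$q=\frac1nX_l^\top HX_l=\frac1n\eta^\top WU\eta,\qquad\chi_l=\mathbb 1\{|\eta^\top(WU-W^+)\eta|\le n/2\}.$$
The form defining $\chi_l$ has mean of modulus at most $CN^2\le n/4$, and variance at most $CN^2$. Hence
$$\mathbb E'(1-\chi_l)\le C\rho/n. \tag{13}$$

If $\chi_l=1$, then $\operatorname{Re}q\ge-1/2$, and we set $b=1/(1+q)$. Otherwise we set $b=0$. In both cases $|b|\le2$. Define
$$\Gamma_l=\Gamma_{l-1}-\frac1nF\,\Xi\,F^\top,\qquad\Xi=b\,U\eta\eta^\top U-\beta U. \tag{14}$$
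When $\chi_l=1$, the Sherman–Morrison formula shows that $\Gamma_l=(A_l-z)^{-1}$.

By (1), $b-\beta=b\beta(n^{-1}\operatorname{tr}\Sigma M-q)$ when $\chi_l=1$. Therefore (8), (11), (12) and (13) give
$$\mathbb E'|b-\beta|^2\le C\delta^2/n. \tag{15}$$
Now $\mathbb E'\Xi=U\,\mathbb E'[(b-\beta)\eta\eta^\top]\,U+\beta(U^2-U)$. Using (8) and Cauchy–Schwarz, we obtain
$$\|\mathbb E'\Xi\|_\infty\le\frac{C\delta}{\sqrt n},\qquad\mathbb E'\|V\Xi v\|^2\le C\|V\|_2^2\|v\|^2 \tag{16}$$
for any $V$ and $v$ determined by the past.

*Step 4: the probability of $\Omega$.* We split each process into a drift, the sum of the conditional means of its increments, and a martingale.

For $\Gamma_l-M$, the drift has Hilbert–Schmidt norm at most $CN^2\delta/\sqrt n\le N/2$. By (8), the martingale has second moment at most $CN^4/n=C\rho N^2$.

The process $\operatorname{tr}\Sigma(\Gamma_l-M)$ has increments $-n^{-1}\operatorname{tr}(W\Xi W)$. Its drift is at most $C\delta^3\sqrt n\le\delta\sqrt n/2$ in modulus. With $V=UW^2U$, (12) and (15) give
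$$\mathbb E'|b\,\eta^\top V\eta-\beta\operatorname{tr}V|^2\le C\|V\|_2^2+C|\operatorname{tr}V|^2\delta^2/n\le Cn\delta^2N^2 .$$
So its martingale part has second moment at most $C\delta^2N^2=C\rho(\delta\sqrt n)^2$.

By Doob's inequality, (11) fails at some time with probability at most $C\rho$. Together with Step 1 and (13), this proves $\mathbb P(\Omega^c)\le C\rho$.

*Step 5: proof of (a).* Let $v_l=\Sigma^{1/2}\Gamma_lu$, so that $\|v_0\|\asymp|u|_\omega$. After a safe time, the increments of $v_l$ and $\Gamma_lu$ are $-n^{-1}W\Xi v_{l-1}$ and $-n^{-1}F\Xi v_{l-1}$. Bounding drifts and martingales by (12) and (16), we get
$$\max_l\mathbb E\|v_l-v_0\|^2\le C\delta^2\max_l\mathbb E\|v_l\|^2,\qquad\mathbb E\|(\Gamma_n-M)u\|^2\le C\rho\max_l\mathbb E\|v_l\|^2 .$$
The maxima are finite by induction. Since $\delta$ is small, it follows that
$$\max_l\mathbb E\|v_l-v_0\|^2\le C\delta^2|u|_\omega^2,\qquad\mathbb E\|(\Gamma_n-M)u\|^2\le C\rho|u|_\omega^2. \tag{17}$$
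This proves the first half of (a), and also $\mathbb E\|TDu\|^2\le C\delta^2|u|_\omega^2$.

On $\Omega$ we have $(S-z)Du=(\beta\Sigma-S)Mu$. Hence
$$\|(S+1)^{1/2}Du\|^2\le|z+1|\,\|Du\|^2+\|TDu\|\,\|T^{-1}(\beta\Sigma-S)Mu\| .$$
By (8), the last factor has second moment at most $C(|\beta-1|^2+d/n)|u|_\omega^2$. The second half of (a) follows.

*Step 6: proof of (b).* Here $\beta$ and $z$ are positive. Join $A_{l-1}$ to $A_l$ by first subtracting $t\beta\Sigma/n$ and then adding $tX_l\otimes X_l/n$, with $0\le t\le1$. On $\Omega$ we have $\|\beta W/n\|_\infty<1$ and $1+tq\ge1/2$. So $z$ is never an eigenvalue along this continuous path of compact self-adjoint operators. The number of eigenvalues above $z$ is therefore the same for $\beta\Sigma$ and for $S$.

*Step 7: proof of (c).* At safe times $\|\Gamma_l\|_\infty\le2/y$. This follows from $\operatorname{Im}\beta\le0$ and $\operatorname{Im}z\ge y/2$ in the first case, and from $A_l\succeq0$ in the second. By Step 2, $\|F\|_\infty\le Cf$, where $f=\min(N,1/y)$. The drift of $\Gamma_n-M$ thus has squared operator norm at most $Cf^4/n\le CN^3/(ny)$.

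Let $\xi=FU\eta$. The martingale differences are the centered versions of $-b\,\xi\xi^\top/n$. We split them according to whether $\|\xi\|^2>2\|FU\|_2^2$, and we center each part. By (8),
$$\mathbb E'\big[\|\xi\|^4\,\mathbb 1\{\|\xi\|^2>2\|FU\|_2^2\}\big]\le4\kappa\|(FU)^*FU\|_2^2\le Cf^2N^2 .$$
The first martingale therefore has mean squared Hilbert–Schmidt norm at most $Cf^2N^2/n\le CN^3/(ny)$.

Call the second martingale $Y_l$. Its differences $Z_l$ satisfy
$$\|Z_l\|_2\le\frac{CN^2}n,\qquad\|\mathbb E'Z_lZ_l^*\|_\infty+\|\mathbb E'Z_l^*Z_l\|_\infty\le\frac{CN^2f^2}{n^2}.$$
Expanding $Y_l^*Y_l$ gives
$$\mathbb E'\|Y_l^*Y_l\|_2^2\le\|Y_{l-1}^*Y_{l-1}\|_2^2+\frac{CN^2f^2}{n^2}\|Y_{l-1}\|_2^2+\frac{CN^8}{n^4}.$$
Since $\mathbb E\|Y_l\|_2^2\le CN^4/n$ and $N^2\le n$, summation yields $\mathbb E\|Y_n\|_\infty^4\le CN^6/(ny)^2$. This proves (c).

*Step 8: proof of (d).* Let $F_l=\Gamma_l\Sigma^{1/2}$. Summing the first bound of (17) over $u=\varphi_j$ and transposing, we get $\mathbb E\|F_l-F_0\|_2^2\le C\delta^2N^2$.

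In (14), replace $b,U,F,v_{l-1}$ successively by $\beta,1,F_0,v_0$. By (8), (15), (17) and $\mathbb P(\Omega^c)\le C\rho$,
$$\mathbb E\big\|n(\Gamma_l-\Gamma_{l-1})u+\beta F_0(\eta\eta^\top-1)v_0\big\|\le C\delta N|u|_\omega .$$
We have $\Pi_JF_0v_0=0$, and $\Pi_JF_0\eta$ is independent of $\eta^\top v_0$. By (8) and Hölder's inequality, each of these two variables has comparable $L^1$ and $L^2$ norms. Therefore
$$\mathbb E\|F_0(\eta\eta^\top-1)v_0\|\ge\mathbb E\|\Pi_JF_0\eta\|\;\mathbb E|\eta^\top v_0|\ge cN|u|_\omega .$$
By (16), the conditional mean of $(\Gamma_l-\Gamma_{l-1})u$ has $L^2$ norm at most $C\delta Nn^{-3/2}|u|_\omega$. So the martingale differences $\zeta_l$ of $\Gamma_lu$ satisfy $\mathbb E\|\zeta_l\|\ge cN|u|_\omega/n$.

For Hilbert-valued martingales, Burkholder (1988) gives $\|\sum\zeta_l\|_{L^{3/2}}\ge\frac12\|(\sum\|\zeta_l\|^2)^{1/2}\|_{L^{3/2}}$. The right side is at least $\frac12n^{-1/2}\sum_l\mathbb E\|\zeta_l\|\ge c\sqrt\rho\,|u|_\omega$. The drift is at most $C\delta\sqrt\rho\,|u|_\omega$ in $L^2$.

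Thus $\|(\Gamma_n-M)u\|$ has $L^{3/2}$ norm at least $c\sqrt\rho\,|u|_\omega$, and $L^2$ norm at most $C\sqrt\rho\,|u|_\omega$. By Hölder's inequality it is at least $c\sqrt\rho\,|u|_\omega$ with probability at least $c$, after decreasing $c$. Since $\mathbb P(\Omega^c)\le C\rho$ is small, (d) follows. ∎

We pass from resolvents to projectors through the series solution of Sylvester's equation (Bhatia (1997), Chapter VII).

**Lemma 9** *In the setting of Lemma 8, let $\Lambda$ be an interval and $J$ a set of indices. Suppose that one of the sets $\Lambda$ and $\{\beta\lambda_j:j\in J\}$ lies within distance $a$ of $z$, and that the other lies at distance at least $1.05\,a$ from $z$. Then for nonrandom $u=\Pi_Ju$,*
$$\mathbb E\,\mathbb 1_{\Omega_\omega}\|\widehat\Pi_\Lambda u\|^2\le Ca^2\rho_\omega|u|_\omega^2,\qquad\mathbb E\,\mathbb 1_{\Omega_\omega}\|(S+1)^{1/2}\widehat\Pi_\Lambda u\|^2\le Ca^2\delta^2|u|_\omega^2 .$$
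*Moreover, $\|\widehat\Pi_\Lambda\Pi_J\|_\infty\le Ca\|D\|_\infty$ on $\Omega_\omega$.*

**Proof.** On $\Omega_\omega$, in the two respective cases, $\widehat\Pi_\Lambda\Pi_J$ equals the telescoping series
$$\sum_{m\ge0}(S-z)^{m+1}\widehat\Pi_\Lambda DM^m\Pi_J\qquad\text{or}\qquad-\sum_{m\ge0}G^m\widehat\Pi_\Lambda DM^{-m-1}\Pi_J .$$
The factors to the left of $D$ are functions of $S$. Those to the right are nonrandom functions of $\Sigma$. The product of their norms is at most $a\,(1.05)^{-m}$. Apply Lemma 8(a) to each term and use Minkowski's inequality. The last claim is immediate. ∎

### 4.2 Proof of Theorem 3

We first locate the empirical cut at each dyadic scale. We then cover each side of the cut by windows, down to the last scale at which all the estimates hold.

*Step 1: good scales.* Let $g=\lambda_k-1=\min_j\Delta_j\in(0,1)$ and $\rho(y)=N(y)^2/n$. We shall use
$$N(y)^2\ge(g^2+y^2)^{-1},\qquad N(2y)\le N(y)\le2N(2y),\qquad\tfrac12\le N(1)^2\le5d .$$
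Let $\mathcal Y=\{\frac14,\frac18,\dots,y_{\min}\}$, where $y_{\min}$ is the largest power of $2$ not exceeding $g/16$. Put $x(y)=\operatorname{Re}\beta(1+iy)$, and note that $\operatorname{Im}\beta(1+iy)=-y\rho(y)$.

At the scale $y\in\mathcal Y$ we use Lemma 8 five times, with $K=2$:

- for $X$ itself, at $\omega=1+iy$ and at $\omega=1\pm\frac32y+\frac i4y$;
- at $\omega=1+y$, after raising the eigenvalues in $(1,1+2y)$ to $1+2y$;
- at $\omega=1-y$, after lowering the eigenvalues in $(1-2y,1)$ to $1-2y$.

The scores are kept in the last two cases, so (2) still holds.

Let $\lambda_j'$ be the eigenvalues used in any of these five cases, and let $\omega_0=1+iy$. Then $\lambda_j'\asymp\lambda_j$, $|\lambda_j'-\omega|\ge c|\lambda_j-\omega_0|$, and
$$\Big|\frac{\lambda_j'}{\lambda_j'-\omega}-\frac{\lambda_j}{\lambda_j-\omega_0}\Big|=\frac{|\lambda_j\omega-\lambda_j'\omega_0|}{|\lambda_j'-\omega||\lambda_j-\omega_0|}\le\frac{Cy\lambda_j}{|\lambda_j-\omega_0|^2}. \tag{18}$$
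Hence $N_\omega\le CN(y)$ and $|\beta-x(y)|\le Cy\rho(y)$. In the same way, $|x(2y)-x(y)|\le Cy\rho(y)$.

Write $z=\beta+(\omega-1)+(\beta-1)(\omega-1)$. For a small constant $c_1$ and $\rho(y)\le c_1$, Lemma 8 applies in all five cases, $|\beta-1|\le1/100$, and
$$|z-x(y)-(\omega-1)|\le y/100,\qquad|x(2y)-x(y)|\le y/100. \tag{19}$$

Call $y$ *good* if $\rho(y)\le c_1$ and the five events occur. Whatever the value of $\rho(y)$,
$$\mathbb P(y\text{ is not good})\le C\rho(y). \tag{20}$$
For fixed scores, the Gram matrix $(\langle X_l,X_m\rangle)_{l,m\le n}$ is nondecreasing in each $\lambda_j$ for the order $\preceq$. Hence each empirical eigenvalue is nondecreasing in each $\lambda_j$. Both modified spectra have exactly $k$ eigenvalues above their $\omega$. By Lemma 8(b) and (19), if $y$ is good then
$$\widehat\lambda_k\ge x(y)-2y,\qquad\widehat\lambda_{k+1}\le x(y)+2y. \tag{21}$$

Let $\Omega^\circ$ be the event that $\frac14$ and $\frac18$ are good and that $\Omega_{-1}$ occurs. Then $\mathbb P((\Omega^\circ)^c)\le C\rho(1)$. On $\Omega^\circ$ we have $\widehat\lambda_{k+1}\le2$.

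*Step 2: covering.* On $\Omega^\circ$, let $y_*\le1/8$ be the smallest scale such that all scales $y\ge y_*$ are good. Set
$$\widetilde w_j=\sum_{y\in\mathcal Y}y^2\rho(y)\frac{\lambda_j}{\Delta_j^2+y^2}.$$
Comparison with an integral gives $\min(1,\widetilde w_j)\le Cw_j$. The term $y=1/4$ gives $\widetilde w_j\ge c\rho(1)\lambda_j/(1+\lambda_j)^2$.

Let $u=Qu$. By (21), the half-line $[\widehat\lambda_k,\infty)$ is covered by the following intervals:

- the central interval $[x(y)-2y,\,x(y)+2y]$, for $y=y_*$;
- the side intervals $[x(y)+y,\ x(2y)+2y]$, for $y_*\le y\le1/8$;
- the outer interval $[1.2,\infty)$.

Lemma 9 applies to each of them, by (19) and because $\beta$ is close to $1$. For a central interval, take $\omega=1+iy$, $a=3y$ and $J=\{j:\Delta_j\ge4y\}$. For a side interval, take $\omega=1+\frac32y+\frac i4y$, $a=y$ and $J=\{j>k\}$. For the outer interval, take $\omega=-1$, $a=2\beta$ and $J=\{j>k\}$.

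In the central interval, we bound the part of $u$ with $\Delta_j<4y_*$ by its norm. We then bound the sum over the selected intervals by the sum over all good scales. This gives
$$\mathbb E\,\mathbb 1_{\Omega^\circ}\|\widehat Pu\|^2\le C\sum_j\widetilde w_ju_j^2+2\sum_ju_j^2\,\mathbb P(\Omega^\circ,\ \Delta_j<4y_*).$$
If $\Delta_j<4y_*$, then $\Delta_j<1/2$ and $y_*>y_{\min}$. Thus $y_*/2$ is a scale larger than $\Delta_j/8$ which is not good. For such $j$, (20) bounds the last probability by $C\sum_{y>\Delta_j/8}\rho(y)\le C\widetilde w_j$.

For $u=Pu$ we cover $[0,\widehat\lambda_{k+1}]$ instead. The central interval is unchanged. The side intervals are $[x(2y)-2y,\ x(y)-y]$, with $\omega=1-\frac32y+\frac i4y$ and $J=\{j\le k\}$. The outer interval is $[0,0.8]$, with $\omega=-1$ and $a=0.8+\beta$. By (7), for every $u$,
$$\mathbb E\,\mathbb 1_{\Omega^\circ}\|(\widehat P-P)u\|^2\le C\sum_j\widetilde w_ju_j^2. \tag{22}$$

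*Step 3: outside $\Omega^\circ$.* We need a tail bound for $\widehat\lambda_{k+1}$. For an integer $m\ge1$, let $p_m=\mathbb P(\widehat\lambda_{k+1}>2m)$. Take $m$ independent samples of size $n$. The pooled empirical covariance dominates $1/m$ times each of the $m$ individual ones. Step 1, applied with sample size $mn$, gives
$$1-(1-p_m)^m\le C\rho(1)/m\le1/2 .$$
Hence $p_m\le C\rho(1)/m^2$. Summing over $m$,
$$\mathbb E\big[(\widehat\lambda_{k+1}+1)\mathbb 1_{(\Omega^\circ)^c}\big]\le C\rho(1). \tag{23}$$
Also $\operatorname{Var}\langle Su,u\rangle\le\kappa\langle\Sigma u,u\rangle^2/n$ and $1/n\le2\rho(1)$. By Cauchy–Schwarz,
$$\mathbb E\big[\langle Su,u\rangle\mathbb 1_{(\Omega^\circ)^c}\big]\le C\rho(1)\langle\Sigma u,u\rangle. \tag{24}$$

On $\mathcal L$ we have
$$\widehat P\preceq2S,\qquad1-\widehat P\preceq(\widehat\lambda_{k+1}+1)(S+1)^{-1}\preceq\tfrac43(\widehat\lambda_{k+1}+1)T^{-2}.$$
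By (7), (23) and (24), the event $\mathcal L\setminus\Omega^\circ$ contributes at most
$$C\rho(1)\sum_j\frac{\lambda_j}{(1+\lambda_j)^2}u_j^2\le C\sum_j\widetilde w_ju_j^2 .$$
The event $\mathcal L^c$ contributes at most $e^{-cn}\|u\|^2$. This proves (4) with $\widetilde w_j$ in place of $w_j$. To conclude, split $u$ according to whether $\widetilde w_j\le1$, and use $\|\widehat P-P\|_\infty\le1$ on the second part.

*Step 4: proof of (5).* The two projectors have the same finite rank, so $\|\widehat P-P\|_\infty=\|\widehat PQ\|_\infty$. Suppose that all scales are good and that $\Omega_{-1}$ occurs. Then $\Delta_j\ge4y_*$ for all $j$, and $\|\widehat PQ\|_\infty^2\le\sum_\Lambda\|\widehat\Pi_\Lambda Q\|_\infty^2$, the sum running over the covering of Step 2. Lemma 9, Lemma 8(c) and (20) give
$$\mathbb E\|\widehat P-P\|_\infty^2\le\frac Cn\sum_{y\in\mathcal Y}\big(yN(y)^3+N(y)^2\big).$$
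On $\mathcal Y$ we have $yN(y)\ge c$. Since $N$ is nonincreasing, (5) follows.

*Step 5: proof of (6).* We use exchangeability and the identity $(\widehat P-P)^2=\widehat PQ\widehat P+(1-\widehat P)P(1-\widehat P)$. They give
$$\mathbb E\|(\widehat P-P)X_1\|^2=\mathbb E\big[\operatorname{tr}(QS\widehat P)+\operatorname{tr}(PS(1-\widehat P))\big]. \tag{25}$$
Both traces are nonnegative and at most $\operatorname{tr}(QS)$; for the second, this uses Ky Fan's maximum principle. By (24), the complement of $\Omega^\circ$ contributes at most $C\rho(1)\operatorname{tr}(Q\Sigma)$.

On $\Omega^\circ$, the bracket is at most $2\|\widehat P-P\|_2^2+\operatorname{tr}(QS\widehat\Pi_{[1.2,\infty)})$. Apply the second bound of Lemma 9 at $\omega=-1$ to each $\varphi_j$ with $j>k$. It shows that the last trace contributes at most $C(d/n)\operatorname{tr}(Q\Sigma)$. Since $\rho(1)\le5d/n$, we obtain (6).

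*Step 6: regular spectra.* Under (3), the eigenvalues with $k-r<j\le k+r$ lie in $[e^{-\gamma},e^\gamma]$. Their spacings are of order $1/r$, so $\Delta_j\asymp|j-k-\frac12|/r$. All other eigenvalues satisfy $\Delta_j\ge c(1+\lambda_j)$. Hence, for $0<y\le1$,
$$N(y)^2\le Cr+C\sum_{i\ge1}\frac1{(i/r)^2+y^2}\le\frac{Cr}{y+1/r}. \tag{26}$$
It follows that $\int_0^1N(y)^3dy\le Cr^2$. It also follows that the integral defining $w_j$ is at most $Cr/(\Delta_j(1+\Delta_j))$. Since $1+\Delta_j\asymp1+\lambda_j$, we get $w_j\le C\tau_j$. ∎

### 4.3 Proof of Proposition 2

By (7), we may treat $u=Qu$ and $u=Pu$ separately. Let $u=Qu\ne0$. We show that each dyadic window above the cut receives its share of $u$.

We choose a small $\varepsilon<1/10$, then a large $L$, and last the constant in $d\le cn$. Until $\varepsilon$ is fixed, constants depend neither on $\varepsilon$ nor on $L$.

*Step 1: the windows.* Let $m_0$ be the smallest power of $2$ which is at least $\max(1,Lr^2/n)$. Since $r\le2d\le2cn$, we have $m_0\le r$. For a power of two $m\in[m_0,r]$, put
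$$\lambda_*=\lambda_{k+1-m},\qquad s=s_m=|\lambda_*-1|\asymp m/r,\qquad\omega=\lambda_*+i\varepsilon s,\qquad\omega'=\lambda_*+is/10 .$$
Primes refer to $\omega'$, and we write $\rho=\rho_\omega$ and $\rho'=\rho_{\omega'}$. Let $y=y_m$ be the largest scale in $\mathcal Y$ not exceeding $s/10$. Then $y\asymp s$, and (26) gives $N_{\omega'}^2\le CN(y)^2\le Cr/s$.

At least $c\varepsilon m$ of the eigenvalues $\lambda_{k+1-m},\dots,\lambda_k$ lie within $\varepsilon s$ of $\lambda_*$. Hence $\sum_{j\le k}\lambda_j|\lambda_j-\omega|^{-2}\ge cr/(\varepsilon s)$, and
$$\rho(y)+\rho'\le\frac{Cr}{ns}\le\frac CL,\qquad\frac{cr}{\varepsilon ns}\le\rho\le\frac{\rho'}{\varepsilon^2}. \tag{27}$$
For $j>k$ we have $|\lambda_j-\omega|\asymp|\lambda_j-\omega'|\asymp\Delta_j+s$. So, for small $\varepsilon$, the indices $j\le k$ carry at least half of $N_\omega^2$. For large $L$, Lemma 8 applies at $\omega$ and $\omega'$ with $K=2e^\gamma$. Its part (d) applies at $\omega$ with $J=\{j\le k\}$.

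Let $\Lambda=\Lambda_m=\{t\in\mathbb R:|t-z'|\le s/3\}$. Cauchy–Schwarz gives $|\beta-\beta'|\le s\sqrt{\rho\rho'}$, so that $|z-z'|\le s/6$. Therefore
$$|t-z|\ge|t-z'|/2\qquad\text{for real }t\notin\Lambda. \tag{28}$$
As in (18) and (19), $|z'-x(y)-(\omega'-1)|\le s/100$. Thus $\Lambda\subset x(y)+[0.6s,1.4s]$. By (21), $\widehat\Pi_\Lambda\preceq\widehat P$ whenever $y$ is good.

Summing the second bound of (19) over scales shows that $\Lambda_m\subset x(y_{m_0})+[s_m/2,3s_m/2]$. So each real number belongs to at most $C$ windows.

*Step 2: one window.* Let $v=Mu$, and work on $\Omega_\omega\cap\Omega_{\omega'}\cap\mathcal L$. Decompose $Du$ along $\widehat\Pi_\Lambda$ and $1-\widehat\Pi_\Lambda$. By (1), (28) and $\operatorname{Im}z\ge\varepsilon s/2$,
$$\|Du\|\le\frac2{\varepsilon s}\|\widehat\Pi_\Lambda u\|+\|\widehat\Pi_\Lambda v\|+2\|G'(\beta\Sigma-S)v\|\le\frac2{\varepsilon s}\|\widehat\Pi_\Lambda u\|+Z, \tag{29}$$
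where, by (1) at $\omega'$,
$$Z=\|\widehat\Pi_\Lambda v\|+2\|D'(M')^{-1}v\|+2|\beta-\beta'|\,\|G'\Sigma v\| .$$

On $\Omega_{\omega'}\cap\mathcal L$, each term of $Z$ has second moment at most $C\rho'|u|_\omega^2$:

- for the first, use Lemma 9 at $\omega'$ with $a=s/3$, and $|v|_{\omega'}\le C|u|_\omega/s$;
- for the second, use Lemma 8(a) and $|(M')^{-1}v|_{\omega'}\le C|u|_\omega$;
- for the third, use $\|G'\Sigma^{1/2}\|_\infty\le C\|G'(S+1)^{1/2}\|_\infty\le C/s$, which holds on $\mathcal L$.

By (27), $\rho'\le C\varepsilon\rho$. On the other hand, Lemma 8(d) gives $\|Du\|\ge c_2\sqrt\rho\,|u|_\omega$ with probability at least $c_2$, where $c_2$ does not depend on $\varepsilon$. By Markov's inequality, we may fix $\varepsilon$ so small that
$$\mathbb P\big(\Omega_{\omega'}\cap\mathcal L,\ Z>\tfrac12c_2\sqrt\rho\,|u|_\omega\big)\le c_2/4 .$$
Next we choose $L$, and then $c$, so that $\Omega_{\omega'}\cap\mathcal L\cap\{y\text{ is good}\}$ has probability at least $1-c_2/4$. By (29) and (27),
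$$\mathbb E\big[\mathbb 1\{y_m\text{ is good}\}\,\|\widehat\Pi_{\Lambda_m}u\|^2\big]\ge c\,\frac rn\sum_j\frac{s_m\lambda_j}{(\Delta_j+s_m)^2}\,u_j^2 .$$

*Step 3: summation.* The windows have bounded overlap, so the left sides add up to at most $C\,\mathbb E\|\widehat Pu\|^2$. For each $j$, some $s_m$ is of order $\min(1,\Delta_j+s_{m_0})$. Also $s_{m_0}\le C(1/r+r/n)\le C(\Delta_j+r/n)$. Therefore
$$\mathbb E\|\widehat Pu\|^2\ge c\sum_j\frac{(r/n)\,\lambda_j}{(\Delta_j+r/n)(1+\Delta_j)}\,u_j^2\ge c\sum_j\tau_ju_j^2 .$$

For $u=Pu$, take $\lambda_*=\lambda_{k+m}$ and exchange the roles of $\{j\le k\}$ and $\{j>k\}$. The windows now lie in $x(y)-[0.6s,1.4s]$, so (21) gives $\widehat\Pi_\Lambda\preceq1-\widehat P$ when $y$ is good. All the other estimates are unchanged. ∎

### 4.4 Derivation of the results of Section 3.2

We return to the original scale. For both spectra, $d\asymp k$. For exponential decay, $\tau_j\asymp e^{-\alpha|j-k|}/n$. For polynomial decay,
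$$\tau_j\asymp\begin{cases}(k/n)(j/k)^{1+\alpha},&j\le k/2,\\[2pt] \min\{1,\ k^2/(n|j-k-\tfrac12|)\},&k/2<j\le2k,\\[2pt] (k/n)(k/j)^{1+\alpha},&j>2k.\end{cases}$$
Note that $\sum_{i\le k}\min\{1,k^2/(ni)\}\asymp k^2\ell/n$. In the polynomial and exponential cases respectively, we find
$$\sum_{j\le k}\tau_j\asymp\frac{k^2\ell}n\ \text{ and }\ \frac1n,\qquad\sum_j\lambda_j\tau_j\asymp\frac{k^{1-\alpha}\ell}n\ \text{ and }\ \frac{ke^{-\alpha k}}n .$$
When the constant in $k\le cn$ is small enough, the exponential remainders of (4) and Lemma 7 are negligible in all that follows.

The second and third rows of the table follow from Proposition 2 and Theorem 3. Indeed, the risk at $X_{n+1}$ equals $\sum_j\lambda_j\mathbb E\|(\widehat P-P)\varphi_j\|^2$, and $\mathcal U$ contains $\sum_j\sqrt{\lambda_j}\varphi_j$. The fifth row follows from $\|\widehat P-P\|_2^2=2\sum_{j\le k}\|(\widehat P-P)\varphi_j\|^2$. In the fourth row, the upper bound comes from (5) and $\|\widehat P-P\|_\infty\le1$. The lower bound comes from $u=\varphi_k$, since $\tau_k\asymp\min(1,r^2/n)$.

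The upper bound in the first row is given by (6). For the lower bound we keep the term $\operatorname{tr}(QS\widehat P)$ of (25), and we use $\widehat\lambda_j\ge\lambda_j/2$ on $\mathcal L$ for $j\le k$.

For polynomial decay, this term is at least $\frac14\lambda_k\|\widehat P-P\|_2^2$ on $\mathcal L$. The fifth row concludes, since $\|\widehat P-P\|_2^2\le2k$ on $\mathcal L^c$.

For exponential decay, $\lambda_j\ge c\sum_{i\ge j}\lambda_i$, so $S\widehat P\succeq c\sum_{i\le k}\lambda_i\widehat{\mathbf P}_i$ on $\mathcal L$. Applying Proposition 2 at each level $i\le k$, we obtain
$$\mathbb E\operatorname{tr}(QS\widehat P)\ge c\sum_{i\le k}\lambda_i\big(\mathbb E\|\widehat{\mathbf P}_i\varphi_{k+1}\|^2-\mathbb P(\mathcal L^c)\big)\ge c\,\frac{ke^{-\alpha k}}n .$$
This proves Corollary 5. ∎
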